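\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbf{F}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Dr}{\tilde{D}_r}
\newcommand{\Dw}{\tilde{D}_w}
\allowdisplaybreaks

\begin{document}

\title{Beyond the Linear Rate Distortion Tradeoff in Private Read Update Write}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private read update write (PRUW) with $N$ non-colluding databases, long submodels over $\F_q$, and Hamming distortion budgets $\Dr$ for reading and $\Dw$ for writing. The best known costs, $\frac{2N}{N-2}(1-\Dr)$ and $\frac{2N}{N-2}(1-\Dw)$, are linear in the budgets. We show that for all $N\geq3$ and all $q$, each of them can be strictly lowered whenever its budget lies in $(0,1)$. In particular, we achieve the costs $2R(\Dr)+\frac{4}{N-2}$ and $\frac{2N}{N-2}R(\Dw)$, where $R$ is Shannon's rate distortion function. The scheme reads in two rounds, and its query size is exponential in the number of submodels but independent of their length. We also give a second scheme and a converse, in which the two budgets interact. In the limit of many submodels and databases, these determine the whole cost region when $\Dr=0$, for every $q$, and for all budgets as $q\to\infty$.
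\end{abstract}

\section{Introduction}

In federated submodel learning (FSL) \cite{niu}, a user downloads the one submodel that its data can train and uploads an update to it. Both the choice of the submodel and the update carry information about that data. Private read update write (PRUW) hides the two, as well as the model, from each of the $N$ databases that hold the model \cite{jia,journal}. For even $N$, the schemes of \cite{jia,journal} communicate $\frac{2N}{N-2}$ symbols per parameter in each direction.

Vithana and Ulukus \cite{source} asked how far these costs fall when fractions $\Dr$ and $\Dw$ of the downloaded and uploaded symbols may be wrong. Their main theorem gives the reading and writing costs
\begin{align}\label{old}
(C_R,C_W)=\frac{2N}{N-2}\left(1-\Dr,\ 1-\Dw\right),
\end{align}
which their construction attains for even $N$ by skipping symbols. The extended version \cite{journal} keeps this linear dependence, and we know of no published improvement on it. Top-$r$ sparsification \cite{sparse,journal} addresses the different task of hiding positions chosen from the data. Lossy private retrieval is studied in \cite{yak}, for one server that holds its files in the clear and receives no updates.

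Without privacy, vector quantization is better than skipping symbols. It is not clear how to use it in the reading phase of PRUW, since there is no party that could run the quantizer. A database knows nothing about the submodel, and the last user who updated it saw only a distorted copy.

In this work, we let the databases quantize masked data and let the user remove the mask afterwards. This brings Shannon's rate distortion function into both phases. We also show that the two budgets should not be spent independently, since a part of the model is expensive only if it is both read and written. The standard tools that we use are credited in Section~\ref{overview}.

Our contributions are 1) a scheme that improves on \eqref{old} for every $N\geq3$, every field and all budgets in $(0,1)$, 2) a second scheme, whose gain persists for large fields, and 3) a converse that covers nonlinear and interactive schemes. For many submodels and databases, the bounds meet when $\Dr=0$ or $q\to\infty$, and they are always within a factor of two.

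\section{Problem Formulation}

There are $N\geq3$ non-colluding databases and $M$ submodels $W_1,\ldots,W_M\in\F_q^L$. At time $t=1,2,\ldots$, a new user arrives with an index $\theta^{[t]}$, an update $\Delta^{[t]}\in\F_q^L$ and private randomness $Z^{[t]}$. The initial submodels $W_{1:M}^{[0]}$ are independent and uniform, and database $n$ starts with storage $S_n^{[0]}$. The updates are uniform. All updates and all $Z^{[t]}$ are independent of each other and of $(W^{[0]}_{1:M},S^{[0]}_{1:N})$. All alphabets are finite, and entropies are in $q$-ary units.

The user exchanges messages with the databases, in an order and with lengths fixed in advance. There is no other communication. The \emph{view} $V_n^{[t]}$ of database $n$ consists of $S_n^{[0]}$ and all messages that it has received through time $t$. Its storage $S_n^{[t]}$ and its answers are functions of what it has seen so far. Let $d_H$ be the Hamming distance divided by the length, and let $\Dr,\Dw\in[0,1)$.

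\emph{Distortion in the reading phase:} The user outputs $\hat{W}^{[t]}$ with $d_H(\hat{W}^{[t]},W_\theta^{[t-1]})\leq\Dr$, where $\theta=\theta^{[t]}$.

\emph{Distortion in the writing phase:} The user selects $\hat{\Delta}^{[t]}$ with $d_H(\hat{\Delta}^{[t]},\Delta^{[t]})\leq\Dw$. Then $W_\theta^{[t]}=W_\theta^{[t-1]}+\hat{\Delta}^{[t]}$, the other submodels are unchanged, and $S_{1:N}^{[t]}$ must determine $W_{1:M}^{[t]}$.

\emph{Privacy of the submodel index:} For all $n$ and $t$, the distribution of $V_n^{[t]}$ is the same for every index sequence. As in \cite{jia}, this protects past indices as well as the current one, and our converse uses this.

\emph{Privacy of updates and security of submodels:} For all $n$, $t$ and every index sequence,
\begin{align}\label{sec}
I\big(W_{1:M}^{[0]},\Delta^{[1:t]},\hat{\Delta}^{[1:t]};V_n^{[t]}\big)=0.
\end{align}
Thus the posterior of an update equals its prior. In \cite{source}, this prior is written out for sparsified updates; see Remark~\ref{prior}.

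The costs $C_R$ and $C_W$ are the largest numbers of symbols downloaded and uploaded at any one time, divided by $L$. Queries count as uploads. A pair is \emph{achievable} if, for every $\epsilon>0$, there are schemes with arbitrarily large $L$ whose costs exceed it by at most $\epsilon$. Our schemes run forever with bounded storage.

\section{Main Results}

The rate distortion function of a uniform $q$-ary source is
\begin{align}
R(D)=1+D\log_q\frac{D}{q-1}+(1-D)\log_q(1-D)
\end{align}
for $D\leq1-\frac1q$, and $R(D)=0$ for larger $D$. We write
\begin{align}
R_r=R(\Dr),\quad R_w=R(\Dw),\quad R_{rw}=R(\Dr+\Dw).\nonumber
\end{align}

\begin{theorem}\label{t1}
For all $q$, $M$, $\Dr$, $\Dw$ and integers $2\leq g<N$, the following costs are achievable,
\begin{align}
C_R&=\frac{g}{g-1}\min_{0\leq d\leq\Dr}\frac{1-\Dr}{1-d}\left(R(d)+\frac{g}{N-g}\right),\label{cr}\\
C_W&=\frac{gN}{N-g}R_w.\label{cw}
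\end{align}
In particular, $g=2$ and $d=\Dr$ give the achievable pair
\begin{align}\label{new}
\left(2R_r+\frac{4}{N-2},\ \frac{2N}{N-2}R_w\right).
\end{align}
\end{theorem}

\begin{remark}
Let $g=2$. Since $R(D)<1-D$ on $(0,1)$, the writing cost is strictly below that in \eqref{old} when $\Dw>0$. The choice $d=0$ in \eqref{cr} gives the reading cost in \eqref{old}. When $\Dr>0$, any small $d>0$ gives strictly less, because $(1-R(d))/d\to\infty$ as $d\to0$. For example, with $N=20$, $\Dr=\frac14$ and $\Dw=\frac18$, the pair \eqref{old} is about $(1.67,1.94)$. The pair \eqref{new} is below $(1.41,1.71)$ for $q=32$, and below $(0.60,1.02)$ for $q=2$.
\end{remark}

\begin{theorem}\label{t2}
Let $1\leq k\leq N-3$ be an integer, and let $(a,b,c)$ be one of the following triples:
\begin{enumerate}
\item $(R_r,R_w,R_w)$, provided that $\Dr\leq\Dw$;
\item $\big(1-\Dr,\,1-\Dw,\,(1-\Dr-\Dw)^+\big)$.
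\end{enumerate}
For all $q$ and $M$, the following costs are achievable,
\begin{align}
C_R&=\frac{N(a-c)}{N-2}+\frac{Nc}{N-2-k},\label{cr2}\\
C_W&=\frac{N(b-c)}{N-2}+\frac{Nc}{k}.\label{cw2}
\end{align}
\end{theorem}

\begin{remark}
For even $N$ and $k=\frac N2-1$, these costs are $\frac{N}{N-2}(a+c,\,b+c)$. So when $\Dr\leq\Dw$, each factor $1-D$ in \eqref{old} can be replaced by $R(D)$ with no additive term. When $\Dr+\Dw\leq1$, case 2 has total cost $\frac{N}{N-2}(4-3\Dr-3\Dw)$, against $\frac{N}{N-2}(4-2\Dr-2\Dw)$ in \eqref{old}.
\end{remark}

\begin{theorem}\label{t3}
For all $N$, $q$, $L$ and all integers $u,v\geq0$ with $u+v\leq M$, every scheme satisfies
\begin{align}\label{conv}
&u(u+1)(C_W-R_w)+v(v+1)(C_R-R_r)\nonumber\\
&\qquad\geq2uvR_{rw}.
\end{align}
This holds even if the storage is unlimited and the budgets are met only in expectation.
\end{theorem}

To compare the bounds, fix $q$, $\Dr$ and $\Dw$. Let $\mathcal{R}$ be the closure of the set of pairs that, for some $N$, are achievable for every $M$. Let $\mathcal{H}(a,b,c)$ be the set of pairs $(x,y)$ with $x\geq a$, $y\geq b$ and $(x-a)(y-b)\geq c^2$.

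\begin{corollary}\label{cor}
The following hold for every $q$.
\begin{enumerate}
\item The infima of $C_R$ and of $C_W$ over $\mathcal{R}$ are $R_r$ and $R_w$, respectively, and $(2R_r,2R_w)\in\mathcal{R}$.
\item If $\Dr=0$, then $\mathcal{R}=\mathcal{H}(1,R_w,R_w)$, and the least total cost in $\mathcal{R}$ is $1+3R_w$.
\item With $(a,b,c)$ as in case 2 of Theorem~\ref{t2},
\begin{align}
\mathcal{H}(a,b,c)\subseteq\mathcal{R}\subseteq\mathcal{H}(R_r,R_w,R_{rw}),
\end{align}
and corresponding parameters differ by at most $1/\log_2q$. Hence, as $q\to\infty$, the least total cost in $\mathcal{R}$ tends to $2-\Dr-\Dw+2(1-\Dr-\Dw)^+$.
\end{enumerate}
\end{corollary}

\begin{remark}
We do not determine the exact region for a fixed $N$, or for a fixed $q$ with general $\Dr>0$.
\end{remark}

\section{Overview of the Proposed Schemes}\label{overview}

Suppose that a database holds $y=w+z$, where $z$ is a uniform mask, and applies a quantizer $\phi$. A user who knows $z$ can form $\phi(y)-z$, which is as close to $w$ as $\phi(y)$ is to $y$. The mask thus acts as a subtractive dither \cite{ziv}; see also \cite{johnson} on compressing encrypted data. Three obstacles remain before this becomes a PRUW scheme.

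First, the mask must be downloaded exactly. We use a ramp sharing \cite{ramp} in which $g$ masks protect $N-g$ segments, so this cost vanishes for large $N$.

Second, quantization destroys the linear relations between databases that the retrieval in \cite{jia,journal,source} depends on. It does preserve equality. We therefore give identical copies of each masked segment to $g$ databases, and use replicated private information retrieval \cite{chor,shah} on the quantizer outputs.

Third, a database must quantize the sum of a submodel and its updates without knowing which updates these are. We keep recent updates in a buffer that is cleared periodically, as in oblivious RAM \cite{go}, and spread the clearing over time, as in \cite{os}. The databases quantize every subset sum of what they hold, and the user privately retrieves the right one. Treating function values as virtual messages is an idea from private computation \cite{sun,obead}.

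The second scheme applies the lossless construction of \cite{jia,journal} with three different parameters: one for data that is only read, one for data that is only written, and one for the rest. Both schemes use linear covering codes, so that sums of quantized updates are again codewords. The following lemma combines standard arguments on covering and nested codes \cite{covering,nested}. We include a proof for completeness.

\begin{lemma}\label{codes}
Let $0\leq D\leq D'<1$ and $\epsilon>0$. For all large $\lambda$, there are linear codes $\mathcal{C}'\subseteq\mathcal{C}\subseteq\F_q^\lambda$ with covering radii at most $\lambda D'$ and $\lambda D$, and rates at most $R(D')+\epsilon$ and $R(D)+\epsilon$, respectively.
\end{lemma}

\begin{IEEEproof}
Draw independent uniform $x_1,x_2,\ldots\in\F_q^\lambda$. Let $\mathcal{C}$ be the span of the first $\kappa=\lceil\lambda(R(D)+\epsilon/2)\rceil$ of them, and define $\mathcal{C}'\subseteq\mathcal{C}$ likewise with $D'$. The $q^{\kappa-1}$ combinations in which $x_1$ has coefficient $1$ are uniform and pairwise independent. A ball of radius $\lambda D$ occupies a fraction $q^{-\lambda R(D)-o(\lambda)}$ of the space. By Chebyshev's inequality, a given such ball misses $\mathcal{C}$ with probability at most $q^{-\lambda\epsilon/2+o(\lambda)}$. The same holds for $\mathcal{C}'$ and $D'$. So for some choice of the vectors, each code leaves at most half of the space uncovered.

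If a linear code leaves a set $E$ uncovered, adjoining a generator $x$ leaves at most $E\cap(E+x)$, whose average size over $x$ is $|E|^2/q^\lambda$. The uncovered fraction can therefore be squared at each step, and $O(\log\lambda)$ generators make it zero. Do this for both codes, and also adjoin the new generators of $\mathcal{C}'$ to $\mathcal{C}$.
\end{IEEEproof}

\section{Proposed Schemes}

Both schemes use an extension field $\K=\F_{q^\nu}$ with distinct elements $\alpha_1,\ldots,\alpha_N,f_1,\ldots,f_N$. An element of $\K$ stands for $\nu$ symbols of $\F_q$. Distortion is always measured over $\F_q$.

\subsection{Scheme for Theorem~\ref{t1}}

Fix $d\leq\Dr$ and $\epsilon>0$, and let $\nu$ be a multiple of $g-1$. By Lemma~\ref{codes}, take linear codes $\mathcal{C}_r,\mathcal{C}_w\subseteq\F_q^\lambda$ with covering radii at most $\lambda d$ and $\lambda\Dw$, and rates $\rho_r\leq R(d)+\epsilon$ and $\rho_w\leq R_w+\epsilon$.

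A \emph{segment} is an element of $\K^\lambda$. We view it as a $\nu\times\lambda$ matrix over $\F_q$, with $\ell=\nu\lambda$ symbols. Let $\phi_r$ and $\phi_w$ be fixed maps that replace each row by a nearest codeword of $\mathcal{C}_r$ and $\mathcal{C}_w$, respectively. Their outputs are described by $\rho_r\ell$ and $\rho_w\ell$ symbols. The segments with all rows in $\mathcal{C}_w$ form a $\K$-subspace $\mathcal{V}$, because multiplication by an element of $\K$ takes $\F_q$-linear combinations of rows.

A \emph{subpacket} consists of $N-g$ segments. Each submodel is cut into $B$ \emph{sections} of $P$ subpackets each. The sections are stored, read and written separately, with independent randomness, so we describe one of them.

\emph{Storage:} For $i=1,\ldots,N$, \emph{group} $i$ consists of databases $i,\ldots,i+g-1$ modulo $N$. Each database is in $g$ groups. Let $(x_1,\ldots,x_{N-g})$ be a subpacket whose segments lie in a $\K$-subspace $\mathcal{U}$, and put $x_i=0$ for $i>N-g$. To encode it over $\mathcal{U}$, draw independent uniform $z_0,\ldots,z_{g-1}\in\mathcal{U}$, and give
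\begin{align}\label{enc}
y_i=x_i+\sum_{j=0}^{g-1}\alpha_i^jz_j
\end{align}
to every database in group $i$. A $g\times g$ Vandermonde matrix is invertible, so the $g$ pieces at any one database are uniform on $\mathcal{U}^g$, whatever the subpacket is.

A \emph{record} consists of independent encodings of $P$ subpackets. The storage of a section contains $M$ base records, encoded over $\K^\lambda$, and at most $B$ update records, encoded over $\mathcal{V}$. Each update record has a label in $\{1,\ldots,M\}$, held by databases $1$ and $2$ as two random additive shares modulo $M$.

Let $\mathcal{J}_m$ consist of base record $m$ and the update records labeled $m$. We maintain the invariant that the section of $W_m$ is the sum of the contents of the records in $\mathcal{J}_m$. Initially, base record $m$ encodes the section of $W_m^{[0]}$, and there are no update records.

\emph{Reading phase:} The user first downloads the label shares and finds $\mathcal{J}_\theta$. Fix a subpacket. For a set $\mathcal{J}$ of records, let $y_i(\mathcal{J})$ be the sum of their $i$th pieces for this subpacket. By the invariant,
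\begin{align}\label{sum}
y_i(\mathcal{J}_\theta)=\begin{cases}w_i+\bar{z}(\alpha_i),&i\leq N-g,\\ \bar{z}(\alpha_i),&i>N-g,\end{cases}
\end{align}
where the $w_i$ are the segments of this subpacket of $W_\theta$, and $\bar{z}$ is a polynomial of degree less than $g$ with coefficients in $\K^\lambda$. For every $\mathcal{J}$, all databases in group $i$ can compute
\begin{align}
T_i(\mathcal{J})=\begin{cases}\text{description of }\phi_r(y_i(\mathcal{J})),&i\leq N-g,\\ y_i(\mathcal{J}),&i>N-g.\end{cases}
\end{align}
The length of $T_i(\mathcal{J})$ is a multiple of $\nu$. They cut it into $g-1$ equal parts $T_i(\mathcal{J},j)$, $1\leq j\leq g-1$.

For each group $i$, the user draws an independent uniform vector $\zeta_i$ over $\F_q$, indexed by the pairs $(\mathcal{J},j)$. It sends $\zeta_i$ to database $i$. For $1\leq j\leq g-1$, it sends database $i+j$ the same vector with $1$ added in position $(\mathcal{J}_\theta,j)$. A database that receives $Q$ as a member of group $i$ returns
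\begin{align}
\sum_{\mathcal{J},j}Q(\mathcal{J},j)\,T_i(\mathcal{J},j).
\end{align}
Subtracting the answer of database $i$ from the other $g-1$ answers gives all of $T_i(\mathcal{J}_\theta)$. The user interpolates $\bar{z}$ from the last $g$ groups, and outputs
\begin{align}
\hat{w}_i=\phi_r\big(w_i+\bar{z}(\alpha_i)\big)-\bar{z}(\alpha_i),\quad i\leq N-g.
\end{align}
Since the Hamming distance is translation invariant, $d_H(\hat{w}_i,w_i)\leq d$. The download is $\frac{g}{g-1}\big((N-g)\rho_r+g\big)\ell$ symbols per subpacket.

Let $p=\frac{1-\Dr}{1-d}$. The same queries are applied to the first $\lceil pP\rceil$ subpackets of the section, and the user outputs zeros for the rest. At least a fraction $p(1-d)=1-\Dr$ of the output is correct. Reading does not alter the storage, so reading errors do not accumulate.

\emph{Writing phase:} The user obtains $\hat{\Delta}$ by applying $\phi_w$ to every segment of $\Delta$, so that $d_H(\hat{\Delta},\Delta)\leq\Dw$. In each section, it appends an update record that encodes that section of $\hat{\Delta}$, with label $\theta$. This preserves the invariant. All pieces lie in $\mathcal{V}$, so the upload is $gN\rho_w\ell$ symbols per subpacket.

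Finally, the user at time $t$ clears section $t\bmod B$. It reads this section of all $M$ submodels exactly, by the procedure above with $p=1$ and $\mathcal{C}_r=\F_q^\lambda$. It then uploads $M$ freshly encoded base records, which replace all records of the section. Hence no section ever holds more than $B$ update records. The same exact reading shows that the storage determines the model.

\emph{Privacy and security:} The view of a database is a list of items of three kinds: the $g$ pieces of an encoded subpacket, a label share, and a query. Each item is masked by its own fresh randomness. Given the initial model, all updates and all earlier items, it is uniform on a set fixed in advance. So for every index sequence, the view is uniform on a fixed set and independent of the initial model and the updates. Since $\hat{\Delta}$ is a function of $\Delta$, this proves index privacy and \eqref{sec}.

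\emph{Calculation of the costs:} The number of symbols in labels and queries does not depend on $P$. A subpacket has $(N-g)\ell$ symbols, so as $P\to\infty$ the costs are at most
\begin{align}
&\frac{g}{g-1}\left[p\left(\rho_r+\frac{g}{N-g}\right)+\frac{M}{B}\frac{N}{N-g}\right]+o(1)
\end{align}
for reading, and
\begin{align}
\frac{gN}{N-g}\left(\rho_w+\frac MB\right)+o(1)
\end{align}
for writing. Taking $\epsilon$ small and $B$ large, and minimizing over $d$, proves Theorem~\ref{t1}.

\begin{remark}
Each database stores at most $\frac{g}{N-g}(M+B)L$ symbols besides the labels. A query has up to $(g-1)2^{M+B}$ symbols, so the costs are approached only for very large $L$. A user learns the recent labels and one section of the other submodels. A database can compute the quantization error for each candidate $\mathcal{J}$, so we do not claim that the positions of reading errors are hidden. None of this is restricted by the privacy and security conditions here or in \cite{source}.
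\end{remark}

\subsection{Scheme for Theorem~\ref{t2}}

We recall the lossless scheme of \cite{jia,journal} with a parameter $k\in\{0,\ldots,N-2\}$, including the two end values. It reads in one round and has queries of size linear in $M$. Let $W_{m,i}\in\K$ be the $i$th element to be stored for submodel $m$, and extend $f_i$ periodically with period $N$.

\emph{Storage:} Database $n$ stores $\frac{W_{m,i}}{f_i-\alpha_n}+\pi_{m,i}(\alpha_n)$. The $\pi_{m,i}$ are polynomials of degree at most $k$, initially independent and uniform. Multiplied by $f_i-\alpha_n$, the $N$ stored values interpolate to a polynomial whose value at $f_i$ is $W_{m,i}$.

\emph{Reading phase} ($k\leq N-3$): The user sends $1_{\{m=\theta\}}+(f_i-\alpha_n)z_{m,i}$ for $m\leq M$ and $i\leq N$, with independent uniform $z_{m,i}$. These queries are also extended periodically. For each run of $N-2-k$ consecutive positions, the database returns the inner product of query and storage. This is $\sum_i\frac{W_{\theta,i}}{f_i-\alpha_n}$ plus a polynomial in $\alpha_n$ of degree at most $k+1$. Clearing denominators gives a polynomial of degree at most $N-1$, whose values at the $f_i$ reveal the $W_{\theta,i}$. The cost is $\frac{N}{N-2-k}$.

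\emph{Writing phase} ($k\geq1$): The user sends periodic queries $\frac{1_{\{m=\theta\}}}{f_i-\alpha_n}+z'_{m,i}$ with fresh uniform $z'_{m,i}$. For each run of $k$ consecutive positions it sends $\psi(\alpha_n)$, where $\psi$ is uniform among the polynomials of degree at most $k$ whose value at each $f_i$ of the run is the $i$th increment. The database adds the product of $\psi(\alpha_n)$ and the query to its storage. This adds the increment to $W_{\theta,i}$ and keeps the degree of every $\pi_{m,i}$ at most $k$. The cost is $\frac Nk$.

Each symbol in a view has its own uniform mask, so privacy and security follow as before. In particular, data that is never written can be read at cost $\frac{N}{N-2}$ using parameter $0$. Data that is never read can be written at cost $\frac{N}{N-2}$ using parameter $N-2$. We now run independent copies of this scheme on different parts of the model, padding each part by $O(1)$ symbols.

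\emph{Case 1:} Since $\Dr\leq\Dw$, Lemma~\ref{codes} gives $\mathcal{C}_w\subseteq\mathcal{C}_r$ with covering radii at most $\lambda\Dw$ and $\lambda\Dr$, and rates $\rho_w\leq R_w+\epsilon$ and $\rho_r\leq R_r+\epsilon$. Write $\mathcal{C}_r=\mathcal{C}_w\oplus\mathcal{C}_0$. At initialization, decompose each block of $\lambda$ symbols as $w'+w''+e$, where $w'\in\mathcal{C}_w$, $w''\in\mathcal{C}_0$, and $e$ has weight at most $\lambda\Dr$. Represent $w'$ and $w''$ by their coefficients in bases of these codes. Store $w'$ with parameter $k$, and store $w''$ and $e$ separately with parameter $0$.

A user quantizes each block of its update to $\mathcal{C}_w$ and adds it to $w'$. Thus $w''$ and $e$ never change, and reading $w'+w''$ meets the reading budget at all times. The costs tend to \eqref{cr2} and \eqref{cw2} with $(a,b,c)=(\rho_r,\rho_w,\rho_w)$. They are nondecreasing in both rates, so letting $\epsilon\to0$ proves case 1.

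\emph{Case 2:} Users read the first $\lceil aL\rceil$ positions and write the last $\lceil bL\rceil$ positions, which meets both budgets. The two sets share $cL+O(1)$ positions, and these are stored with parameter $k$. Positions that are only written use parameter $N-2$, and all others use parameter $0$. Adding the costs proves case 2. Note that this case relies on the scheme, and not the user, choosing which positions are distorted.

\begin{remark}\label{prior}
In \cite{source}, each symbol of $\hat{\Delta}$ is a priori zeroed with probability $\Dw$, and uniform otherwise. Quantized updates have a different prior. If that particular prior is required and $\Dw$ is rational, let $\mathcal{C}_w$ in the first scheme consist of the vectors that vanish on $\lambda\Dw$ fixed positions. Also rotate the $L$ positions by a uniform shift, chosen at initialization and shared like a label. Then Theorem~\ref{t1} holds with the same reading cost and with $1-\Dw$ in place of $R_w$. With the same shift, case 2 of Theorem~\ref{t2} holds with unchanged costs.
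\end{remark}

\section{Converse and Optimality}

As in lower bounds for oblivious RAM \cite{larsen}, we compare index sequences that no database can distinguish. Since our databases may compute, we work with entropies in place of memory accesses. We use the rate distortion converse \cite{cover} in the following form. If $X$ is uniform on $\F_q^{L'}$ and independent of $G$, and some function of $(Y,G)$ estimates $X$ with expected distortion at most $D$, then
\begin{align}\label{rd}
I(X;Y|G)\geq L'R(D).
\end{align}

\subsection{Proof of Theorem~\ref{t3}}

Set $\theta^{[t]}=t$ for $t\leq u$. Call the times $u+1,\ldots,u+v$ \emph{late}, and let $\sigma\in\{1,\ldots,M\}^v$ list the indices used then. Put $X_0=(W_{1:M}^{[0]},S_{1:N}^{[0]})$ and $X_t=(\Delta^{[t]},Z^{[t]})$. For $0\leq s\leq u$, let
\begin{align}
G_s=(X_0,\ldots,X_s,\ X_{u+1},\ldots,X_{u+v}).
\end{align}
Let $Y_j$ consist of all answers at times $u+1,\ldots,u+j$, and define
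\begin{align}
J(s,j)=\min_\sigma H(Y_j|G_s).
\end{align}
Thus $J\geq0$ and $J(s,0)=0$. For a late answer $A$ of database $n$, let $\Pi(A)$ be the late messages to and from database $n$ that precede $A$. Define
\begin{align}
h(s,j)=\sum_{n=1}^N\sum_AH\big(A\,|\,V_n^{[s]},\Pi(A)\big),
\end{align}
where $A$ ranges over the answers of database $n$ at time $u+j$. Each term depends only on the distribution of one view. By index privacy, $h(s,j)$ does not depend on $\sigma$.

For a fixed $\sigma$, $G_s$ determines every $V_n^{[s]}$. Moreover, $G_s$ and the late answers up to any moment determine everything that the late users have computed or sent by that moment.

\begin{lemma}\label{three}
For $1\leq s\leq u$ and $1\leq j\leq v$,
\begin{align}\label{step}
h(s-1,j)\geq LR_{rw}+J(s,j)-J(s-1,j-1).
\end{align}
For $0\leq s<u$,
\begin{align}\label{up}
\sum_{j=1}^vh(s,j)\leq J(s,v)+(u-s)L(C_W-R_w).
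\end{align}
For $1\leq j\leq v$,
\begin{align}\label{down}
J(0,j)\leq jL(C_R-R_r).
\end{align}
\end{lemma}

\begin{IEEEproof}
For \eqref{step}, take a $\sigma$ that attains $J(s-1,j-1)$, and set its $j$th entry to $s$. This does not affect $Y_{j-1}$. Apply the chain rule to the answers at time $u+j$ in the order in which they are sent. For each such answer $A$ of database $n$, the earlier late answers and $G_{s-1}$ determine $(V_n^{[s-1]},\Pi(A))$. Hence
\begin{align}\label{s1}
H(Y_j|G_{s-1})\leq J(s-1,j-1)+h(s-1,j).
\end{align}
From $(Y_j,G_{s-1})$ we can compute $\hat{W}^{[u+j]}$, and subtract from it $W_s^{[0]}$ and the late updates applied to submodel $s$ before time $u+j$. The result is within $\Dr$ of $\hat{\Delta}^{[s]}$, and so within $\Dr+\Dw$ of $\Delta^{[s]}$, in expectation. Since $\Delta^{[s]}$ is independent of $G_{s-1}$, \eqref{rd} gives
\begin{align}
H(Y_j|G_{s-1})&=I(X_s;Y_j|G_{s-1})+H(Y_j|G_s)\nonumber\\
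&\geq LR_{rw}+J(s,j).
\end{align}
Together with \eqref{s1}, this is \eqref{step}.

For \eqref{up}, take a $\sigma$ that attains $J(s,v)$. Let $U_n$ consist of all messages sent to database $n$ at times $s+1,\ldots,u$, and let $U=U_{1:N}$. Let $\Pi_n$ consist of all late messages to and from database $n$. Each of its late answers $A$ is a function of $(V_n^{[s]},U_n,\Pi(A))$. Expanding by the chain rule and keeping only the terms of the answers gives
\begin{align}
I(U_n;\Pi_n|V_n^{[s]})\geq\sum_AH\big(A\,|\,V_n^{[s]},\Pi(A)\big).
\end{align}
Also $H(U_n|V_n^{[s]},\Pi_n)\geq H(U_n|G_s,Y_v)$. The left sides of these two inequalities add up to $H(U_n|V_n^{[s]})$, which is at most the length of $U_n$. Summing over $n$,
\begin{align}
(u-s)LC_W&\geq\sum_{j=1}^vh(s,j)+H(U|G_s,Y_v)\nonumber\\
&\geq\sum_{j=1}^vh(s,j)+H(U|G_s)-J(s,v).
\end{align}
The pair $(U,G_s)$ determines all storage at time $u$. It therefore determines $\hat{\Delta}^{[t]}=W_t^{[u]}-W_t^{[0]}$ for $s<t\leq u$. Applying \eqref{rd} to $\Delta^{[s+1:u]}$ gives $H(U|G_s)\geq(u-s)LR_w$, which proves \eqref{up}.

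For \eqref{down}, use $\theta^{[t]}=t$ at the late times too, which is possible since $u+v\leq M$. Let $A^{[t]}$ be the answers at a late time $t$. That user estimates the untouched submodel $W_t^{[0]}$ from $(A^{[t]},X_t)$. By \eqref{rd},
\begin{align}
H(A^{[t]}|G_0)&\leq H(A^{[t]}|X_t,W_t^{[0]})\nonumber\\
&=H(A^{[t]}|X_t)-I(W_t^{[0]};A^{[t]}|X_t)\nonumber\\
&\leq L(C_R-R_r).
\end{align}
Summing over the first $j$ late times proves \eqref{down}.
\end{IEEEproof}

If $u=0$ or $v=0$, then \eqref{conv} is trivial or follows directly from \eqref{down} or \eqref{up}. Otherwise, sum \eqref{step} over all $s$ and $j$. The terms $J(s,j)$ with $0<s<u$ and $0<j<v$ cancel. Dropping the nonnegative terms $J(u,j)$ leaves
\begin{align}
\sum_{s=0}^{u-1}\sum_{j=1}^vh(s,j)\geq uvLR_{rw}+\sum_{s=1}^{u-1}J(s,v)-\sum_{j=1}^{v-1}J(0,j).\nonumber
\end{align}
Bounding the left side by \eqref{up} gives
\begin{align}
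uvLR_{rw}\leq\frac{u(u+1)}{2}L(C_W-R_w)+\sum_{j=1}^vJ(0,j).
\end{align}
By \eqref{down}, the last sum is at most $\frac{v(v+1)}{2}L(C_R-R_r)$. This proves Theorem~\ref{t3}.

\subsection{Proof of Corollary~\ref{cor}}

A pair that is achievable for every $M$ satisfies \eqref{conv} for all $u$ and $v$. Taking $u=0$ or $v=0$ gives $C_R\geq R_r$ and $C_W\geq R_w$. Letting $u,v\to\infty$ with $u/v\to\mu>0$ gives
\begin{align}
\mu(C_W-R_w)+\mu^{-1}(C_R-R_r)\geq2R_{rw}.
\end{align}
Taking the infimum over $\mu$ shows that $\mathcal{R}\subseteq\mathcal{H}(R_r,R_w,R_{rw})$.

In Theorem~\ref{t2}, let $N\to\infty$ with $k/N\to\mu/(1+\mu)$. The costs tend to $(a+\mu c,\,b+c/\mu)$, so $\mathcal{H}(a,b,c)\subseteq\mathcal{R}$ in both cases. The least value of $x+y$ on $\mathcal{H}(a,b,c)$ is $a+b+2c$. Case 1 with $\Dr=0$ now gives part 2. Case 2 gives part 3, since $0\leq(1-D)^+-R(D)\leq1/\log_2q$ for all $D\geq0$.

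For part 1, letting $N\to\infty$ in \eqref{new} gives $(2R_r,2R_w)\in\mathcal{R}$. Theorem~\ref{t1} with $d=\Dr$, $N=g^2$ and $g\to\infty$ gives reading costs that tend to $R_r$. A scheme that reads exactly meets every reading budget, so part 2 gives writing costs that tend to $R_w$. This completes the proof.

\end{document}
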